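# Maximal order of Newton–Jarratt-like methods in positive characteristic, with applications to real formulas

Claude

*Autonomous unpublished manuscript*

**Abstract** Sharma and Kumar obtained order $2q+1$ for nonlinear systems from $q$ function values, two Jacobians and one inverse operator. Their coefficients, like Jarratt's, require division by 2 and 3. We measure what these divisions gain by studying iterations over complete valued fields of characteristic $p>0$. Our bounds hold for all deterministic methods without memory, provided that there are at least as many equations as evaluations. With $q$ function values the order is at most $p^q$, and enough Jacobians attain this bound. For $p=2$ we find the exact maximal order for all numbers of function values and Jacobians; with $n$ evaluations in total it is $\Theta((2+\sqrt2)^{n/3})$. For $p=3$ and $n\ge4$ it lies between $0.85$ and $0.91$ times $(1+\sqrt2)^{n/2}$. Both rates are below Jarratt's rate $4^{n/3}$. With two Jacobians the maximal order is $\max\{2q-2+\min(p,4),\lfloor (q+3)^2/4\rfloor-2\}$. All the matching methods use a single inverse. Reduction modulo $p$ turns these results into order barriers for real formulas with constant coefficients and one inverse.

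**Keywords** Systems of nonlinear equations · Multipoint methods · Maximal order · Positive characteristic · Computational efficiency

**Mathematics Subject Classification** 65H10 · 65Y20 · 12J25

## 1 Introduction

A simple zero $t^*$ of a system $F(t)=0$ of $m$ equations is usually approximated by an iteration $t_{k+1}=\phi(t_k)$. The standard example is Newton's method,

$$\phi(t)=t-\Gamma F(t),\qquad \Gamma=F'(t)^{-1}. \tag{1}$$

Its coefficients are integers, and it converges quadratically over every complete valued field. For this reason it serves both in numerical analysis and in the computation of power series solutions over finite fields (von zur Gathen and Gerhard 2013).

Many faster methods keep $\Gamma$ frozen and add further evaluations. Sharma and Kumar (2022) proposed the family

$$
\begin{aligned}
w&=t-\tfrac23\Gamma F(t),\qquad Q=\Gamma F'(w),\\
w_1&=w-\tfrac1{12}(13I-9Q)\Gamma F(t),\\
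w_j&=w_{j-1}-\tfrac12(5I-3Q)\Gamma F(w_{j-1}),\qquad j=2,\dots,q,
\end{aligned} \tag{2}
$$

whose first step comes from Jarratt (1966). It has order $2q+1$ and uses $q$ function values and two Jacobians. Related schemes start from a step of order four (Montazeri et al. 2012; Sharma and Arora 2014), or gain four orders per step (Ullah et al. 2016).

Unlike (1), the family (2) has no meaning in characteristic 2 or 3. We ask whether this is a defect of the formula or a limitation of the evaluations themselves. The answer also matters for real methods, because a real formula whose denominators are prime to $p$ can be reduced modulo $p$.

Upper bounds on order go back to Brent et al. (1973), Kung and Traub (1974) and Woźniakowski (1975). Colbrook (2026) proved the Kung–Traub bound $2^{n-1}$ for $n$ evaluations of a real function, and Castro Marín (2026) proved the related Cordero–Torregrosa conjecture for systems. Baier et al. (2021) adapted Jarratt's method to $p$-adic equations. These works concern characteristic zero. We know of no earlier determination of maximal orders in positive characteristic.

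For systems with at least as many equations as evaluations, we prove the following.

1. In characteristic $p$, no number of Jacobians raises the order of $q$ function values above $p^q$, and this value is attained (Theorem 2).
2. In characteristic 2, two elementary steps with integer coefficients generate an optimal method for all numbers of function values and Jacobians (Theorem 3).
3. For the evaluations used by (2), the maximal order has a closed form in every positive characteristic. It depends on the characteristic only when $q\le3$ (Theorem 4).
4. The best growth of order per evaluation is $(2+\sqrt2)^{1/3}$ in characteristic 2 and $(1+\sqrt2)^{1/2}$ in characteristic 3 (Theorems 5 and 6). The latter is the rate of the method of King (1972) and Werner (1979).

The methods we construct combine classical steps, and the main contribution is the upper bounds. Their proofs use two known ideas: indistinguishable problems (Woźniakowski 1975), and an adversary that exploits unexplored directions (Nemirovsky and Yudin 1983). As in Colbrook's theorem, the counterexample is a single entire map. To these ideas we add perturbations by $p$-th powers, which no Jacobian detects, and an alternative for the position of a Jacobian node (Lemma 5).

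Section 2 contains the definitions, and Sect. 3 develops the methods. The upper bounds are proved in Sect. 4, and efficiency is studied in Sect. 5. Section 6 treats real formulas, and Sect. 7 concludes.

## 2 Basic definitions

### 2.1 Fields and systems

The field $K$ is complete with respect to a nontrivial absolute value, and $K^m$ carries the maximum norm. Section 3 allows any such field, including $\mathbb R$. In Sects. 4 and 5, $K$ has characteristic $p>0$, so that $|x+y|\le\max(|x|,|y|)$, with equality if $|x|\ne|y|$. An example is the field of Laurent series over $\mathbb F_p$.

The map $F$ is analytic near $t^*\in K^m$, with $F(t^*)=0$ and $F'(t^*)$ invertible.

### 2.2 Methods and order of convergence

A *method* is a deterministic rule that receives $t\in K^m$, chooses a bounded number of nodes one after another, and returns a point $\phi(t)$. At each node it requests either $F$ (an *F-node*) or $F'$ (a *J-node*). The nodes, their types and the output may depend in any way on $t$ and on the previous answers. No continuity is assumed. A rule that is undefined for some answers is extended arbitrarily.

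The method has *order* $\rho$ if, for every $F$ and $t^*$ as above,

$$\|\phi(t)-t^*\|=O(\|t-t^*\|^\rho)\qquad(t\to t^*).$$

The constant may depend on $F$ and $t^*$.

### 2.3 Maximal order and efficiency

Fix $K$ and $m$. For $q,s\ge1$, let $\rho(q,s)$ be the supremum of the orders of methods using at most $q$ function values and $s$ Jacobians. Let $\rho(n)$ be the supremum for methods using at most $n$ evaluations in total. We measure efficiency by the index $\rho^{1/n}$ (Ostrowski 1960), which counts evaluations and ignores arithmetic.

### 2.4 Newton–Jarratt formulas

A *Newton–Jarratt formula* is a fixed scheme whose first J-node is $t$, and in which every node and the output equal $t$ plus a finite sum of terms

$$c\,\bigl(\Gamma F'(y_1)\bigr)\cdots\bigl(\Gamma F'(y_l)\bigr)\,\Gamma F(x),\qquad l\ge0.$$

Here $c$ is a constant coefficient, $x$ is an earlier F-node, and the $y_i$ are earlier J-nodes. Such a formula needs only one matrix factorization. Both (1) and (2) are examples.

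## 3 Formulation of the methods

### 3.1 Basic steps

Put $e=\|t-t^*\|$. A point $x$ has *accuracy* $b\ge1$ if $x=t^*+O(e^b)$. A matrix $A$ has accuracy $r\ge1$ if $A=F'(t^*)+O(e^r)$. For such a matrix $I-\Gamma A=O(e)$, so the truncated Neumann series satisfies

$$S_N(A):=\sum_{i=0}^{N-1}(I-\Gamma A)^i\,\Gamma=A^{-1}+O(e^N).$$

We write Taylor expansions as sums of homogeneous polynomials $T_j$, which requires no division by factorials. Euler's identity $T_j'(h)h=jT_j(h)$ holds in every characteristic.

**Lemma 1** *Let $x$ have accuracy $b$. Put $d=-\Gamma F(t)$ and $R_\theta=\Gamma F'(t+\theta d)-I$.*

(i) *If $A$ has accuracy $r$ and $N\ge\min(b,r)$, then $x-S_N(A)F(x)$ has accuracy $b+\min(b,r)$.*

(ii) *Suppose that $2\ne0$ in $K$ and that $y$ has accuracy $a$, where $b\le a\le2b$. Then $A=F'((x+y)/2)$ has accuracy $b$, and $x-S_a(A)F(x)$ has accuracy $a+b$.*

(iii) *If $2\ne0$, then $t+d-\frac12R_1d$ has accuracy 3, and $F'(t+d)$ has accuracy 2.*

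(iv) *If $6\ne0$ and $R=R_{2/3}$, then $t+d-\frac34Rd+\frac98R^2d$ has accuracy 4, and $F'(t)(I+\frac32R)$ has accuracy 2.*

*Proof* Part (i) follows from $F(x)=F'(t^*)(x-t^*)+O(e^{2b})$.

For (ii), expand $F(x)-F(t^*)$ about $c=(x+t^*)/2$. The quadratic terms cancel, so $F(x)=F'(c)(x-t^*)+O(e^{3b})$. Since $A=F'(c)+O(e^a)$, the claim follows.

For (iii) and (iv), write $\Gamma F(t+h)=-d+h+T_2(h)+T_3(h)+O(\|h\|^4)$. Then

$$
\begin{aligned}
t^*-t&=d-T_2(d)-T_3(d)+T_2'(d)T_2(d)+O(e^4),\\
R_\theta&=\theta T_2'(d)+\theta^2T_3'(d)+O(e^3),\\
\Gamma F'(t^*)&=I+T_2'(d)+O(e^2).
\end{aligned}
$$

Hence $R_1d=2T_2(d)+O(e^3)$. For $R=R_{2/3}$ we get $Rd=\frac43(T_2(d)+T_3(d))+O(e^4)$ and $R^2d=\frac89T_2'(d)T_2(d)+O(e^4)$. Substitution proves both parts. ∎

Over $\mathbb R$ these steps are known. Part (i) is the frozen Newton step (Traub 1964; Shamanskii 1967), part (ii) underlies the King–Werner method, and part (iii) goes back to Traub (1964). The point in (iv) is the fourth-order step of Montazeri et al. (2012) and Sharma and Arora (2014).

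Our schemes keep a point $x$ at which $F$ is known, a matrix $A$, and an approximation $y$. We record their accuracies as $(b,r,a)$. One Newton step gives $x=t$, $A=F'(t)$ and $y=t+d$, with accuracies $(1,1,2)$.

Each of the following steps costs one evaluation. The assignments are performed from left to right, and the new accuracies follow from Lemma 1.

$$x\leftarrow y,\quad y\leftarrow x-S_r(A)F(x):\qquad (b,r,a)\mapsto(a,r,a+r), \tag{3}$$

$$A\leftarrow F'(y),\quad y\leftarrow x-S_b(A)F(x):\qquad (b,r,a)\mapsto(b,a,2b), \tag{4}$$

$$A\leftarrow F'(\tfrac{x+y}2),\quad y\leftarrow x-S_a(A)F(x):\qquad (b,r,a)\mapsto(b,b,a+b). \tag{5}$$

Step (3) requires $r\le a$, and we use (4) and (5) only when $b\le a\le2b$. Steps (3) and (4) preserve both conditions and have integer coefficients. Step (5) requires $2\ne0$.

Define $B(q,s)$ as the largest third entry obtainable from $(1,1,2)$ by at most $q-1$ steps (3) and at most $s-1$ steps (4), in any order.

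### 3.2 Schemes with two Jacobians

Let $b=\lfloor(q+1)/2\rfloor$. Evaluating the second Jacobian after $b$ frozen steps leads to the scheme

$$
\begin{aligned}
w_0&=t,\qquad w_j=w_{j-1}-\Gamma F(w_{j-1}),&&j=1,\dots,b,\\
v_0&=w_{b-1},\qquad v_j=v_{j-1}-S_{b+1}(F'(w_b))F(v_{j-1}),&&j=1,\dots,q-b+1.
\end{aligned} \tag{6}
$$

It uses $q$ function values. By Lemma 1(i), $w_j$ has accuracy $j+1$, the point $v_1$ has accuracy $2b$, and each later step adds $b+1$. The last point therefore has accuracy

$$2b+(q-b)(b+1)=(b+1)(q+2-b)-2=\Bigl\lfloor\frac{(q+3)^2}{4}\Bigr\rfloor-2=:L(q). \tag{7}$$

Our choice of $b$ maximizes the left side of (7) over the integers.

Alternatively, start with Lemma 1(iii) or (iv) and apply (3) a further $q-1$ times. This gives order $2q+1$ or $2q+2$, respectively.

### 3.3 Schemes with more Jacobians

Step (3) followed by step (5) maps $(r,a)$ to $(a,2a+r)$. We can start from $(r,a)=(1,2)$ with two evaluations, or from $(2,3)$ with three evaluations by Lemma 1(iii). Thus $n$ evaluations give order $u_n$, where

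$$u_2,u_3,u_4,u_5=2,3,5,8,\qquad u_n=2u_{n-2}+u_{n-4}\quad(n\ge6). \tag{8}$$

In characteristic $p$, the Vandermonde system

$$\sum_{j=0}^{p-2}c_j\,j^i=\frac1{i+1},\qquad 0\le i\le p-2,$$

has a solution in $\mathbb F_p$ (with $0^0=1$). Let $x$ have accuracy $b$ and put $h=t^*-x$. Euler's identity gives

$$\sum_jc_jF'(x+jh)h=-F(x)+O(e^{pb}).$$

If $y$ has accuracy $a\ge b$ and $A=\sum_jc_jF'(x+j(y-x))$, then $x-S_a(A)F(x)$ therefore has accuracy $\min(a+b,pb)$. Starting from $y=x$, we reach accuracy $pb$ after $p-1$ repetitions. This takes one function value and at most $(p-1)^2$ Jacobians.

The constructions of this section prove the following theorem.

**Theorem 1** *In every dimension there are Newton–Jarratt formulas of the following orders:*

(a) *$B(q,s)$, with $q$ function values, $s$ Jacobians and integer coefficients;*

(b) *$L(q)$, $2q+1$ and $2q+2$, with $q$ function values, two Jacobians and coefficients in $\mathbb Z$, $\mathbb Z[\frac12]$ and $\mathbb Z[\frac16]$, respectively;*

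(c) *$u_n$, with $n\ge2$ evaluations and coefficients in $\mathbb Z[\frac12]$;*

(d) *$p^q$ in characteristic $p$, with $q$ function values and $q(p-1)^2$ Jacobians.*

*The formulas in* (a)–(c) *have these orders over every $K$ in which their coefficients are defined.*

## 4 Maximal order

In this section $K$ has characteristic $p>0$. For a polynomial or polynomial map $f$, let $\|f\|$ be the largest absolute value of its coefficients. On the unit ball, $f$ is Lipschitz with constant $\|f\|$.

### 4.1 Hidden perturbations

Fix a method that uses at most $n$ evaluations. We run it on a map that is altered during the run, without changing any answer already given. Such a *round* starts from the following data:

- a polynomial map $F$ with $\|F-\mathrm{id}\|<1$, and a zero $z_0$ with $\|z_0\|<1$;
- a finite set $Z$ that does not contain $z_0$;
- a tolerance $\eta\in(0,1)$.

Choose a polynomial $w$ with $\|w\|\le1$ that vanishes on $Z$ but not at $z_0$. Let $\varepsilon=|\pi|^{2^n}$, where $\pi\in K$ is nonzero and so small that $\varepsilon<|w(z_0)|$. The method is started at $t=z_0$. We denote the current zero by $z$. It will always satisfy $\|z-z_0\|\le\varepsilon$, so that $|w(z)|=|w(z_0)|$.

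A *constant* is a positive number that depends neither on $\varepsilon$ nor on the nodes. A scalar polynomial $f$ has *level* $u\ge0$ if

$$\|f\|\le C,\qquad |f(z)|\ge c\,\varepsilon^u$$

for constants $c$ and $C$. Levels add under multiplication, and level $u$ implies every larger level. A polynomial is *hidden* if it vanishes at all F-nodes answered so far and its gradient vanishes at all J-nodes answered so far.

Each evaluation will involve finitely many cases, so the constants can be chosen uniformly over all runs. The polynomials to which we assign levels have degrees bounded in terms of $n$ and $p$. Their levels lie in $2^{-n}\mathbb Z$, so each $\varepsilon^u$ is the absolute value of an element of $K$.

**Lemma 2** *Suppose that a hidden polynomial $\delta$ has level $a\ge1$, and let $\lambda$ be an affine polynomial with $\|\lambda\|=1$. We can change $F$ by a map of norm at most $\eta$, and move its zero by at most $\varepsilon$, so that:*

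(i) *the previous answers, and the values of $F$ and $F'$ on $Z$, are unchanged;*

(ii) *$\lambda$ has level $a$, and finitely many given polynomials of level at most $a$ keep their levels;*

(iii) *the new zero avoids any prescribed finite set.*

*Proof* Take $\tau\in K$ with $|\tau|=\gamma\varepsilon^a$, where $\gamma\le1$ is a small constant. If the coefficient of some variable in $\lambda$ has absolute value 1, then adding $\tau$ to that coordinate of $z$ changes $\lambda(z)$ by an element of absolute value $|\tau|$. Otherwise $|\lambda(z)|=1$. In both cases there is a point $z'$ with

$$\|z'-z\|\le|\tau|,\qquad|\lambda(z')|\ge|\tau|.$$

These conditions define an open set, so $z'$ can be chosen to satisfy (iii). For small $\gamma$, the Lipschitz bound shows that $\delta$ and the given polynomials keep their absolute values. This proves (ii).

Now replace $F$ by

$$F-\frac{w^p\delta}{(w^p\delta)(z')}\,F(z').$$

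This map vanishes at $z'$. Since $w^p$ has zero gradient and vanishes on $Z$, (i) holds. Finally, $\|F(z')\|\le\gamma\varepsilon^a$. The norm of the change is therefore at most a constant multiple of $\gamma$, which can be made smaller than $\eta$. ∎

**Lemma 3** *Let $\rho\ge1$. Suppose that every round can be conducted, using Lemma 2 at most once before each answer, so that it ends with a hidden polynomial of level $a\in[1,\rho]$. Then the method has no order greater than $\rho$.*

*Proof* At the end of a round, apply Lemma 2 once more, with an affine $\lambda$ that vanishes at the output. We obtain a zero $z$, outside $Z$ and distinct from all nodes, such that

$$\|\phi(z_0)-z\|\ge|\lambda(z)|\ge c\,\varepsilon^\rho.$$

Start with $F=\mathrm{id}$ and $z_0=0$, and perform rounds $j=1,2,\dots$. Round $j$ starts from the preceding map and its zero $z_{j-1}$, and $Z$ consists of all nodes of earlier rounds.

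The changes made in round $j$ have degree at most some $d_j$ that is independent of $\eta$ and $\varepsilon$. Take $\eta_j=2^{-j}j^{-d_j}$. This determines the constant $c_j$ in the last inequality. With $\varepsilon_0=\frac12$, take $\varepsilon_j$ so small that

$$\varepsilon_j^{1/j}\le c_j,\qquad \varepsilon_j<\varepsilon_{j-1}^{\rho+1}.$$

The maps converge to an entire map $F$ whose coefficients differ from those of the identity by at most $\frac12$. The points $z_j$ converge to a zero $t^*$ of $F$, and $F'(t^*)$ is invertible. Later rounds preserve all earlier answers, so the method applied to $F$ at $z_{j-1}$ gives the output of round $j$.

Since $\|z_j-t^*\|\le\varepsilon_{j+1}<\varepsilon_j^{\rho+1/j}$, we have

$$\|z_{j-1}-t^*\|\le\varepsilon_j,\qquad\|\phi(z_{j-1})-t^*\|\ge\varepsilon_j^{\rho+1/j}.$$

This excludes every order greater than $\rho$. ∎

The first application does not depend on the number of Jacobians.

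**Theorem 2** *In characteristic $p$, one has $\rho(q,s)\le p(p+1)^{q-1}$ in every dimension. If $m\ge q$, then $\rho(q,s)\le p^q$, with equality for $s\ge q(p-1)^2$.*

*Proof* If $\ell$ vanishes at all F-nodes, then $\ell^p$ is hidden, wherever the J-nodes lie. We therefore move the zero only before F-nodes. Initially the polynomial 1 is hidden, and we assign it level $a=1$.

Suppose that $m\ge q$. When an F-node is requested, it lies in a hyperplane together with all earlier F-nodes. Apply Lemma 2 to a normalized equation $\lambda$ of this hyperplane. After the answer, $\lambda^p$ is hidden and has level $pa$. The final level is at most $p^q$.

In arbitrary dimension, let $\lambda_i$ be required to vanish only at the $i$-th F-node, and use $(\lambda_1\cdots\lambda_i)^p$. The product $\lambda_1\cdots\lambda_i$ has level $(p+1)^{i-1}$ by induction. Lemma 3 and Theorem 1(d) complete the proof. ∎

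### 4.2 The effect of one evaluation

Assume now that $m\ge n$. A round is in *state* $(b,r,a)$, where $0\le b,r\le a$ and $a\ge1$, if we have:

- a polynomial $\ell$ of level $b$ that vanishes at the last F-node and at every node before it;
- a polynomial $g$ of level $r$ that vanishes at all J-nodes;
- a hidden polynomial $\delta$ of level $a$.

The initial state is $(0,0,1)$, with $\ell=g=\delta=1$.

When a node is requested, choose a normalized affine polynomial $\lambda$ that vanishes at this node and at all earlier nodes of the round. Apply Lemma 2 to $\lambda$, preserving the levels of $\ell$ and $g$, and then answer the request.

**Lemma 4** *After an F-node or a J-node, respectively, the new state can be taken to be*

$$(a,\ r,\ a+r), \tag{9}$$

$$\bigl(b,\ a,\ \max\{a,\min(2a,pb)\}\bigr). \tag{10}$$

*Proof* After an F-node, take $\ell=\lambda$ and $\delta=\lambda g$. Both factors of $\delta$ vanish at every J-node, so its gradient vanishes there.

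After a J-node, take $g=\lambda$. Both $\lambda^2$ and $\ell^p$ are hidden, and their levels are $2a$ and $pb$. ∎

While only one type of node has occurred, the state is $(1,0,1)$ or $(0,1,1)$. As soon as both types have occurred, it is $(1,1,2)$. We call this the *starting state*. A run that never reaches it ends with $a=1$.

Steps (4) and (5) suggest that a new Jacobian cannot be ideally placed both for improving the matrix and for improving the point. The next lemma makes this precise for arbitrary nodes.

**Lemma 5** *Let a J-node $y$ immediately follow an F-node, in state $(b,r,b+r)$ with $r\le b$. Suppose that $2r\le b$ or that $p=3$. Then the new state can be taken to be one of*

$$\bigl(b,\ \max(b,r+\tfrac b2),\ 2b+r\bigr), \tag{11}$$

$$\bigl(b,\ b+r,\ b+\max(b,2r)\bigr). \tag{12}$$

*Proof* Here $\ell$ vanishes at every node before $y$, and $\lambda$ has level $b+r$. Multiplying by bounded scalars, we may assume that $|\ell(z)|=\varepsilon^b$ and $|g(z)|=\varepsilon^r$.

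If a polynomial $g_1$ of level $b$ vanishes at all J-nodes, including $y$, then $\lambda g_1$ is hidden and (11) holds. Put $\alpha=g(y)$. If $\alpha=0$, take $g_1=g$. Otherwise put

$$\kappa=\ell(y)/\alpha,\qquad G=\ell-\kappa g,\qquad H=g(g-\alpha).$$

Both $G$ and $H$ vanish at all J-nodes. If $|\kappa|>1$, take $g_1=G/\kappa$, and if $|\alpha|>1$, take $g_1=H/\alpha$. In these cases $|g_1(z)|=\varepsilon^r\ge\varepsilon^b$. If $|\kappa|,|\alpha|\le1$, we can use $G$ or $H$ whenever its absolute value at $z$ is at least $\varepsilon^b$.

It remains to treat the case

$$|\kappa|,|\alpha|\le1,\qquad |G(z)|<\varepsilon^b,\qquad|H(z)|<\varepsilon^b.$$

These inequalities imply

$$|\kappa|=\varepsilon^{b-r},\qquad|g(z)-\alpha|<\varepsilon^{b-r}. \tag{13}$$

Consider the polynomial

$$D=\ell\,\bigl[\alpha\ell-2\kappa g(2\alpha-g)\bigr]=\ell^2(2g-3\alpha)+2\ell G(2\alpha-g). \tag{14}$$

It vanishes at all F-nodes. At each earlier J-node, both factors in the first expression vanish. At $y$, the polynomial $g(2\alpha-g)$ has value $\alpha^2$ and zero gradient, so

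$$\nabla D(y)=\bigl(2\alpha\ell(y)-2\kappa\alpha^2\bigr)\nabla\ell(y)=0.$$

Thus $D$ is hidden. Moreover, $\|D\|\le C\max(|\alpha|,|\kappa|)$.

*Case $2r\le b$.* By (13), $|g(z)-\alpha|<\varepsilon^r$. Hence $|\alpha|=|2g(z)-3\alpha|=\varepsilon^r\ge|\kappa|$. The first term on the right of (14) strictly dominates at $z$, so $|D(z)|=\varepsilon^{2b+r}$. Therefore $D/\alpha$ has level $2b$. With $\lambda$ as the new $g$, we obtain (12).

*Case $2r>b$ and $p=3$.* Now (13) gives $|\alpha|<|\kappa|$, so $D/\kappa$ has bounded norm. Since $3\alpha=0$, the first term on the right of (14) has absolute value $\varepsilon^{2b+r}$ at $z$.

If $|\alpha G(z)|<\varepsilon^{b+r}$, the second term is smaller. Then $D/\kappa$ has level $b+2r$, and (12) follows as before.

If $|\alpha G(z)|\ge\varepsilon^{b+r}$, then $|\alpha|>\varepsilon^r$, so $|g(z)-\alpha|=|\alpha|$. The polynomial $\ell G(g-\alpha)$ then has level $2b+r$. It is hidden, because $\ell$ vanishes at the F-nodes and two of its factors vanish at each J-node. Also $|G(z)H(z)|\ge\varepsilon^{b+2r}$, so one of $G$ and $H$ has level $r+b/2$. This gives (11). ∎

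The factor $2g-3\alpha$ in (14) vanishes at $z$ precisely when $g(y)=\frac23g(z)$, provided that $3\ne0$. This is Jarratt's node, which is unavailable in characteristic 3.

### 4.3 Exact maximal orders

**Theorem 3** *If $p=2$ and $m\ge q+s$, then $\rho(q,s)=B(q,s)$.*

*Proof* From the starting state onward, $b\le a\le2b$. Rules (9) and (10) therefore coincide with the recursions in (3) and (4). At most $q-1$ function values and $s-1$ Jacobians remain after the starting state. Apply Lemma 3 and Theorem 1(a). ∎

**Theorem 4** *In characteristic $p$, if $m\ge q+2$, then*

$$\rho(q,2)=\max\{2q-2+\min(p,4),\ L(q)\}.$$

*Proof* Theorem 1(b) attains this order, since $L(q)\ge2q$.

For the upper bound, a run with no J-node after the starting state ends with $a\le q+1$. In any other run, the second Jacobian is requested in a state $(b,1,b+1)$ with $1\le b\le q$. At most $q-b$ function values then remain. By (9), each of them adds the current $r$ to $a$.

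If $b=1$, rule (10) gives $(1,2,\min(p,4))$. The final level is at most $2q-2+\min(p,4)$.

If $b\ge2$, the preceding node is an F-node and Lemma 5 applies. Alternative (12) gives $(b,b+1,2b)$, and the final level is at most $L(q)$ by (7). Alternative (11) gives $(b,b,2b+1)$, and the final level is at most

$$b(q+2-b)+1\le\lfloor(q+2)^2/4\rfloor+1.$$

For $q\ge3$ this is at most $L(q)$, because

$$\lfloor(q+3)^2/4\rfloor-\lfloor(q+2)^2/4\rfloor=\lfloor(q+3)/2\rfloor\ge3.$$

For $q=2$ it equals 5, which is within the stated bound when $p$ is odd. Lemma 3 now applies, except when $p=q=2$. That case follows from Theorem 2. ∎

**Table 1** Orders with $q$ function values and two Jacobians, for $m\ge q+2$

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Family (2) over $\mathbb R$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 |
| Maximum for $p=2$ | 2 | 4 | 7 | 10 | 14 | 18 | 23 | 28 |
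| Maximum for $p=3$ | 3 | 5 | 7 | 10 | 14 | 18 | 23 | 28 |
| Maximum for $p\ge5$ | 4 | 6 | 8 | 10 | 14 | 18 | 23 | 28 |

## 5 Computational efficiency

We now let a method divide its $n$ evaluations freely between $F$ and $F'$.

### 5.1 Characteristic two

**Theorem 5** *If $p=2$ and $m\ge n\ge2$, then $\rho(n)=\Theta((2+\sqrt2)^{n/3})$, with absolute implied constants.*

*Proof* As in Theorem 3, $\rho(n)$ is the largest third entry produced from $(1,1,2)$ by at most $n-2$ steps (3) and (4). A final step (4) does not decrease this entry. At the cost of one extra step, we may therefore split any sequence into blocks, each consisting of $f\ge0$ steps (3) and one step (4).

Between blocks, $a=2b$ and $r\le a\le2r$. A block maps $(r,a)$ to $(a,a)$ if $f=0$, and to

$$(a+fr,\ 2a+2(f-1)r)$$

if $f\ge1$. After a block with $f\le2$, we have $a\le\frac32r$.

Put $\mu=2+\sqrt2$, $\beta=\mu^{1/3}$ and $\Phi=a+\sqrt2\,r$. For $f\ge1$, the new value of $\Phi$ is

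$$\widetilde\Phi=\mu\bigl(\Phi+(f-2)r\bigr).$$

Define the gain of the block as $\widetilde\Phi/(\beta^{f+1}\Phi)$. Using $1/\mu\le r/\Phi\le\sqrt2-1$, we obtain the following bounds.

- If $f=0$, then $\widetilde\Phi\le\sqrt2\,\Phi$, and the gain is less than 1.
- If $f=2$, the gain equals 1.
- If $f\ge3$, then $\widetilde\Phi\le\mu(\sqrt2)^{f-2}\Phi$, and the gain is at most $\sqrt2/\beta<1$.
- If $f=1$, then $\widetilde\Phi\le(\mu/\sqrt2)\Phi$, and the gain is at most $\beta/\sqrt2$. If also $a\le\frac32r$, then $\widetilde\Phi/\Phi\le3\sqrt2-2<\beta^2$, and the gain is less than 1.

Except in the first block, a gain above 1 therefore occurs only directly after a block with $f\ge3$. The product of these two gains is at most 1. Hence $a\le\Phi=O(\beta^n)$.

Repeating the block with $f=2$ gives the matching lower bound, since $a\ge\Phi/(1+\sqrt2)$. ∎

### 5.2 Characteristic three

**Theorem 6** *If $p=3$ and $m\ge n\ge4$, then*

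$$0.85\,(1+\sqrt2)^{n/2}\le u_n\le\rho(n)\le0.91\,(1+\sqrt2)^{n/2}.$$

*Proof* Put $\omega=(1+\sqrt2)^{1/2}$. The inequality $u_n\ge0.85\,\omega^n$ holds for $n=4,5,6,7$. It extends to all $n\ge4$ by (8), since $\omega^4=2\omega^2+1$. Theorem 1(c) gives $u_n\le\rho(n)$.

For the upper bound, record the pair $(b,r)$ at the starting state and after every later F-node. At these times $0\le r\le b$ and $a=b+r$.

Apply Lemma 5 to a J-node that follows an F-node, and (10) to the other J-nodes. At the starting state we may always use (10), since it gives $(1,2,3)$, which agrees with (12). After one J-node, $a\le2b+r$, and after any number of them, $a\le3b$.

Consequently, the next recorded pair is bounded componentwise by one of the following:

$$
\begin{aligned}
X_1(b,r)&=(b+r,\ r)&&\text{after 1 evaluation},\\
X_2(b,r)&=(2b+r,\ \max(b,r+\tfrac b2))&&\text{after 2 evaluations},\\
X_2'(b,r)&=(b+\max(b,2r),\ b+r)&&\text{after 2 evaluations},\\
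X_3(b,r)&=(3b,\ 2b+r)&&\text{after 3 evaluations},\\
X_4(b,r)&=(3b,\ 3b)&&\text{after at least 4 evaluations}.
\end{aligned}
$$

Divide the cone $0\le r\le b$ into four sectors by the rays through the five points in Table 2. Let $V$ be linear on each sector, with the exact values given in the second column.

The successive slopes of $r\mapsto V(1,r)$ are approximately $0.264$, $0.414$, $0.684$ and $0.962$. The intercepts are approximately $1.06$, $1$, $0.865$ and $0.68$. Thus $V$ is convex and increasing in both variables. On the second sector $V=b+(\sqrt2-1)r$, and on the fourth $V=0.68(b+\sqrt2\,r)$.

**Table 2** The values of $V$ and the ratios $V(X(b,r))/V(b,r)$, with decimal ratios rounded upward

| $(b,r)$ | $V$ | $X_1$ | $X_2$ | $X_2'$ | $X_3$ | $X_4$ |
|---|---|---|---|---|---|---|
| $(1,0)$ | $1.06$ | 1 | 2.28 | 2.28 | 3.74 | 4.65 |
| $(5,2)$ | $\omega^4$ | 1.37 | $\omega^2$ | 2.33 | 3.73 | 4.23 |
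| $(2,1)$ | $\omega^2$ | 1.43 | $\omega^2$ | 2.33 | 3.69 | 4.08 |
| $(3,2)$ | $0.68\,\omega^4$ | 1.48 | 2.39 | $\omega^2$ | 3.49 | 3.73 |
| $(1,1)$ | $0.68\,\omega^2$ | 1.48 | 2.21 | $\omega^2$ | 3 | 3 |

We have $\omega>1.55$, $\omega^2>2.41$, $\omega^3>3.75$ and $\omega^4>5.82$. Hence $V\circ X\le\omega^kV$ on the five rays, where $k$ is the subscript of $X$. On each sector, $X$ and $V$ are linear and $V\circ X$ is convex. The inequality therefore holds on the whole cone.

The starting state requires at least two evaluations, and $V(1,1)=0.68\,\omega^2$. It follows that a pair recorded after $k$ evaluations satisfies $V(b,r)\le0.68\,\omega^k$.

Suppose that $j$ J-nodes follow the last recorded pair. The final level is at most $b+r$, $2b+r$ or $3b$, according as $j=0$, $j=1$ or $j\ge2$. Checking the five rays gives

$$b+r\le1.27\,V,\qquad 2b+r\le2.0711\,V,\qquad3b\le2.84\,V.$$

Since $\frac43\omega>2.0716$, the final level is at most $\frac43\omega^jV$ in each case. This is at most $\frac43\cdot0.68\,\omega^n<0.91\,\omega^n$. Lemma 3 completes the proof. ∎

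### 5.3 Comparison of the efficiencies

As $n\to\infty$ with $m\ge n$, the best index $\rho(n)^{1/n}$ tends to

$$(2+\sqrt2)^{1/3}\approx1.506\quad(p=2),\qquad(1+\sqrt2)^{1/2}\approx1.554\quad(p=3).$$

In every other characteristic, repeating Lemma 1(iv) gives the index $4^{1/3}\approx1.587$. Thus the failure of Jarratt's coefficients at 2 and 3 causes a loss of order that is exponential in $n$. No other choice of nodes or weights can recover it.

## 6 Applications to real formulas

Consider a real Newton–Jarratt formula, and let $\Lambda\subset\mathbb R$ be the ring generated by its coefficients. For rational coefficients, $1/p\notin\Lambda$ means that no reduced denominator is divisible by $p$.

**Lemma 6** *Suppose that the formula has order $\rho$ in dimension $m$ and that $1/p\notin\Lambda$. Then, over some complete valued field of characteristic $p$, there is a formula of order $\rho$ in dimension $m$ with the same numbers of evaluations.*

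*Proof* Every formula commutes with translations and is unchanged when $F$ is multiplied on the left by an invertible matrix. We may therefore take

$$t^*=0,\qquad F(t)=t+\sum_{|\nu|\ge2}c_\nu t^\nu.$$

Treat the entries of the vectors $c_\nu$ as indeterminates. The matrix $\Gamma$ is a geometric series in $I-F'(t)$. By induction, every node and the output are power series in $t$ without constant term. Each of their coefficients is a polynomial over $\Lambda$ in finitely many of the indeterminates.

The coefficients of the output in degrees below $\rho$ vanish for all real polynomial systems. They are therefore zero polynomials.

Choose a maximal ideal of $\Lambda$ containing $p$, with residue field $k$, and reduce the coefficients of the formula modulo this ideal. The polynomial identities persist. For any analytic system over the Laurent series field $k((\tau))$, the output of the reduced formula is analytic near the zero and has no terms of degree below $\rho$. ∎

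**Theorem 7** *The following statements hold for real Newton–Jarratt formulas.*

(a) *If $m\ge q$, a formula with $q$ function values and order greater than $p^q$ has $1/p\in\Lambda$.*

(b) *If $m\ge q+s$, the maximal order with $q$ function values, $s$ Jacobians and $1/2\notin\Lambda$ is $B(q,s)$. Integer coefficients attain it.*

(c) *If $m\ge n\ge4$, the maximal order with $n$ evaluations and $1/3\notin\Lambda$ satisfies the bounds of Theorem 6. Coefficients in $\mathbb Z[\frac12]$ attain $u_n$.*

(d) *If $m\ge q+2$, the maximal order with $q$ function values and two Jacobians is $\max\{2q+2,L(q)\}$. Under the restriction $1/3\notin\Lambda$ it is $\max\{2q+1,L(q)\}$, and under the restriction $1/2\notin\Lambda$ it is $L(q)$.*

*Proof* Combine Lemma 6 with Theorems 1–4 and 6. For the unrestricted bound in (d), recall that the quotient of a finitely generated commutative ring by a maximal ideal is a finite field. Hence $1/p\notin\Lambda$ for some prime $p$, and Theorem 4 applies. ∎

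For $m\ge q+2$, Theorem 7 describes how far the order and the coefficients of (2) can be improved within this class.

*Example 1 (The denominator 2).* The third- and fifth-order members of (2) have orders greater than $2^q$. No formula with the same number of function values reaches these orders without division by 2, however many Jacobians it uses.

*Example 2 (The denominator 3).* The family (2) does not need its denominator 3. With $Q=\Gamma F'(t-\Gamma F(t))$, the scheme

$$w_1=t-\tfrac12(3I-Q)\Gamma F(t),\qquad w_j=w_{j-1}-(2I-Q)\Gamma F(w_{j-1})$$

also has order $2q+1$, by Lemma 1. For $q\le3$, exactly one more order is possible with the same evaluations, and it requires division by both 2 and 3.

*Example 3 (Integer coefficients).* For $q\ge4$, scheme (6) has the largest order of any real Newton–Jarratt formula with these evaluations, although its coefficients are integers. For $q=8$ it has order 28, against 17 for (2). It needs one factorization and at most $L(q)+1$ solves with the factors.

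## 7 Conclusions

We have studied how the order attainable from function values and Jacobians depends on the characteristic. For deterministic methods without memory, on systems with at least as many equations as evaluations, the maximal order is determined exactly in three cases: in characteristic 2, with two Jacobians in any positive characteristic, and with sufficiently many Jacobians. In characteristic 3, the best order from $n\ge4$ evaluations is determined within a factor of $1.08$. Reduction modulo $p$ shows that the denominators 2 and 3 in real Newton–Jarratt formulas each permit a definite gain in order.

We have not determined the exact order in characteristic 3 for general $q$ and $s$, nor whether $\rho(n)=u_n$ there. In small dimensions only the bounds of Theorem 2 are proved. All comparisons count evaluations, and we make no claim about running time.

## References

Baier S, Das SK, Mukherjee S (2021) Solving $p$-adic polynomial equations using Jarratt's method. arXiv:2112.13375

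Brent RP, Winograd S, Wolfe P (1973) Optimal iterative processes for root-finding. Numer Math 20:327–341

Castro Marín RA (2026) Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801

Colbrook MJ (2026) Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660

Jarratt P (1966) Some fourth order multipoint iterative methods for solving equations. Math Comp 20:434–437

King RF (1972) Tangent methods for nonlinear equations. Numer Math 18:298–304

Kung HT, Traub JF (1974) Optimal order of one-point and multipoint iteration. J ACM 21:643–651

Montazeri H, Soleymani F, Shateyi S, Motsa SS (2012) On a new method for computing the numerical solution of systems of nonlinear equations. J Appl Math 2012:751975

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

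Ostrowski AM (1960) Solution of equations and systems of equations. Academic Press, New York

Shamanskii VE (1967) A modification of Newton's method. Ukrain Mat Zh 19:133–138

Sharma JR, Arora H (2014) Efficient Jarratt-like methods for solving systems of nonlinear equations. Calcolo 51:193–210

Sharma JR, Kumar S (2022) A class of accurate Newton–Jarratt-like methods with applications to nonlinear models. Comput Appl Math 41

Traub JF (1964) Iterative methods for the solution of equations. Prentice-Hall, Englewood Cliffs

Ullah MZ, Ahmad F, Alshomrani AS, Alzahrani AK, Alghamdi MS, Ahmad S, Ahmad S (2016) Frozen Jacobian iterative method for solving systems of nonlinear equations: application to nonlinear IVPs and BVPs. J Nonlinear Sci Appl 9

von zur Gathen J, Gerhard J (2013) Modern computer algebra, 3rd edn. Cambridge University Press, Cambridge

Werner W (1979) Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. Numer Math 32:333–342

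Woźniakowski H (1975) Generalized information and maximal order of iteration for operator equations. SIAM J Numer Anal 12:121–135
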